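# Rate-Optimal Simultaneous Inference in Arbitrarily Many Matrix-Variate Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous inference on the edges of $m$ matrix-variate Gaussian graphical models on $q$ nodes. The union of the graphs has maximum degree $d$, and each model is observed through about $N$ temporally dependent rows. Existing guarantees require $N\gg d^2(m+\log q)^2/m$ even for one edge, a condition that worsens with $m$ once $m>\log q$. We show that the correct requirement is $N\gg d^2\{\log q+(\log q)^2/m\}$. A polynomial-time procedure attains it with no upper limit on $m$, without knowing $d$, and without autoregressive or bandable structure in time. We prove a bootstrap approximation for arbitrary edge sets and determine the minimax rate for the pooled partial correlations. For sets of disjoint edges, no statistic can improve the sparsity term of our Gaussian approximation. The procedure rests on a correlation estimator that is exactly unbiased under unknown temporal dependence.

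**Keywords:** Gaussian graphical model · Multiple graphs · Simultaneous testing · Minimax rate · Unbiased estimation

## 1 Introduction

Spatiotemporal recordings are often repeated over sessions or subjects that share a dependence graph but differ in edge strengths and temporal behavior. Pooling $m$ such groups divides the standard error of an average edge strength by $\sqrt m$. It does not reduce bias, so errors that are harmless in one group can dominate the pooled statistic. This paper determines how much data each group must supply for pooled inference to be valid.

For one graph with $N$ independent observations, Ren et al. (2015) showed that the sample size requirement is $N\gg d^2(\log q)^2$. Chen and Liu (2019) treat one matrix-variate graph, and Zhai et al. (2026) treat one long-memory series. Bhowal et al. (2025) debias the group graphical Lasso for a fixed number of graphs. Bellec and Romon (2021) give confidence sets for entries and rows in multi-task regression with a common design.

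The closest results are those of Ren et al. (2019) and Liu et al. (2024). The former test a pooled edge from independent observations when $N\gg d^2(m+\log q)^2/m$. Their Theorem 4 shows that this condition is sharp if $m=O(\log q)$. Liu et al. (2024) introduced the simultaneous testing problem studied here. Assuming that the temporal precision matrices have bandable Cholesky factors, they prove a bootstrap approximation for an edge set $E$, with an error that contains the term

$$
d\sqrt{\log|E|}\;\frac{m+\log(mNq)}{\sqrt{mN}}. \tag{1}
$$

Both papers therefore need $m\ll N/d^2$. They control bias through the total squared error of the regression coefficients. For group-sparse regression that error is of order at least $dm/N$ in the minimax sense (Lounici et al., 2011), so a better regression estimator would not remove the restriction.

We replace (1) by

$$
d\sqrt{\log(3|E|)}\;\frac{\sqrt{m\log q}+\log q}{\sqrt{mN}},
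$$

keeping the target and the Gaussian limit of Liu et al. (2024) and dropping bandability (Theorem 3). Two steps make this possible. First, we select neighborhoods whose total *omitted* signal is of order $d(\sqrt{m\log q}+\log q)/N$, which is far below the coefficient error for large $m$ (Theorem 1). Second, we estimate the partial correlation given the selected nodes with no bias at all (Lemma 3). Theorem 5 supplies matching lower bounds for every $m$. It also confirms the conjecture of Liu et al. (2024) that a factor $\sqrt{\log q}$ in the detection boundary is unavoidable for polynomially large edge sets.

**Notations:** We write $[q]=\{1,\dots,q\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry, and $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. Conditional covariances are $\Sigma_{JJ'|S}=\Sigma_{JJ'}-\Sigma_{JS}\Sigma_{SS}^{-1}\Sigma_{SJ'}$. For random vectors, $\mathrm{KS}(Y,Y')$ is the supremum of $|\mathbb P(Y\in\mathcal A)-\mathbb P(Y'\in\mathcal A)|$ over hyperrectangles $\mathcal A$.

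## 2 Matrix-variate Gaussian Graphical Model

The data $\mathcal D$ consist of independent matrices $X^{(k,l)}\in\mathbb R^{p\times q}$, for $k\in[n_l]$ and $l\in[m]$, with $q\ge3$ and

$$
\mathrm{vec}(X^{(k,l)})\sim \mathcal N(0,\Sigma_l\otimes\Lambda_l).
$$

Here $\Lambda_l$ is the temporal covariance, normalized by $\operatorname{tr}\Lambda_l=p$, and $\Sigma_l$ is the spatial covariance. Put $n_0=\min_l n_l$, $N_l=n_lp$ and $N=n_0p$.

Let $\Omega_l=\Sigma_l^{-1}$, and let $R_l$ be $\Omega_l$ rescaled to have unit diagonal. The partial correlation of a pair $e=\{i,j\}$ is $\rho^{(l)}_e=-(R_l)_{ij}$. Following Liu et al. (2024), for a nonempty set $E$ of unordered pairs we study $T_E=(T_e)_{e\in E}$ and the hypothesis $H_{0,E}$, where

$$
T_e=\sum_{l=1}^m\sqrt{N_l/m}\;\rho_e^{(l)},\qquad H_{0,E}:\ \rho^{(l)}_e=0\ \text{ for all } e\in E,\ l\in[m].
$$

Throughout, $h=\log(3|E|)$.

## 3 Simultaneous Inference Framework

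The procedure uses the constant $\kappa\ge2$ of Section 4, a threshold constant $\gamma$, and a confidence parameter $L\ge\log q$. Set

$$
\eta=\frac{\sqrt{mL}+L}{N},\qquad K=\lceil18\kappa^8\rceil .
$$

**Algorithm 1.**

1. Split the samples of each group into four folds whose sizes differ by at most one.
2. For each pair of folds, select neighborhoods on the other two folds, and then compute (2).
3. Combine the six estimates by (3).
4. Estimate the covariance (4) using (6), and return the region (5).

Let $f_{l,a}$ be the fraction of the samples of group $l$ in fold $a$. The samples in a fold are stacked vertically, and all regressions are ordinary least squares over the rows, without intercept. A quantity left undefined by a singular design is set to zero.

### 3.1 Estimation of Spatial Partial Correlations

Let $\hat\beta^{(l,a)}_j(i\,|\,U)$ be the coefficient of node $j\in U$ when node $i$ is regressed on the nodes $U$ in fold $a$ of group $l$. Fix a node $i$ and two folds $a\neq b$. Define forward and backward scores by

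$$
\begin{aligned}
\hat F_j(S)&=\sum_l\hat\beta^{(l,a)}_i(j\,|\,S\cup\{i\})\;\hat\beta^{(l,b)}_i(j\,|\,S\cup\{i\}), && j\notin S\cup\{i\},\\
\hat B_j(U)&=\sum_l\hat\beta^{(l,a)}_j(i\,|\,U)\;\hat\beta^{(l,b)}_j(i\,|\,U), && j\in U .
\end{aligned}
$$

Squaring a single estimate would add a bias of order $m/N$ to each score. Products across folds have none. For $s=1,2,4,\dots$, do the following.

- If $(K+1)s\ge q-1$, return $[q]\setminus\{i\}$. Otherwise take any $S\subset[q]\setminus\{i\}$ of size $Ks$.
- Repeat $\lceil6\kappa^6\log(mN)\rceil$ times: form $U$ by adding to $S$ the $s$ nodes with the largest $\hat F_j(S)$, and form the new $S$ by deleting from $U$ the $s$ nodes with the smallest $\hat B_j(U)$.
- If the $s$ largest values of $\hat F_j(S)$ sum to at most $\gamma s\eta$, return $S$.

Call the output $\hat S_i^{ab}$. The add-and-delete iteration comes from subspace pursuit (Dai and Milenkovic, 2009). The use of an enlarged support to handle an arbitrary condition number follows Jain et al. (2014).

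Now fix $e=\{i,j\}$ and folds $a\ne b$, and let $a',b'$ be the other two folds. In the manner of double selection and cross-fitting (Belloni et al., 2014; Chernozhukov et al., 2018), put $A=(\hat S^{a'b'}_i\cup\hat S^{a'b'}_j)\setminus e$. In fold $a$ of group $l$, regress nodes $i$ and $j$ on $A$, and call the residual vectors $x_a$ and $y_a$. Let $\theta_a\in[0,\pi]$ be the angle between them, and let $u_a=\log(\|y_a\|/\|x_a\|)$. Do the same in fold $b$, and set

$$
\hat\rho_e^{(l,ab)}=\cosh\Big(\frac{u_a-u_b}{2}\Big)\cos\Big(\frac{\theta_a+\theta_b}{2}\Big). \tag{2}
$$

Given $A$, this is exactly unbiased for the partial correlation of $i$ and $j$ given $A$. The unbiased estimator of Olkin and Pratt (1958) needs independent rows, whereas (2) needs no knowledge of $\Lambda_l$. Our proof uses the mean value property on the upper half-plane, a device that McCullagh (1996) applied to Cauchy parameters. A related classical fact is that the arcsine of the sample correlation is unbiased for $\arcsin\rho$ (Harley, 1956).

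Finally, with $\pi_{l,ab}=f_{l,a}+f_{l,b}-1/3$, let

$$
\hat\rho^{(l)}_e=\sum_{a<b}\pi_{l,ab}\,\hat\rho_e^{(l,ab)},\qquad \hat T_e=\sum_l\sqrt{N_l/m}\;\hat\rho^{(l)}_e. \tag{3}
$$

The weights satisfy $|\pi_{l,ab}|\le1$, $\sum_{a<b}\pi_{l,ab}=1$ and $\sum_{b:b\ne a}\pi_{l,ab}=2f_{l,a}$.

### 3.2 Simultaneous Test by Parametric Bootstrap

For $e=\{i,j\}$, let $H_e(R)$ be the symmetric matrix of the quadratic form $\xi\mapsto\xi_i\xi_j-\frac12R_{ij}(\xi_i^2+\xi_j^2)$. The asymptotic covariance of $\hat T_E$, derived in Appendix C, is

$$
\Gamma_{ee'}=\frac2m\sum_l\tau_l\operatorname{tr}\{H_e(R_l)R_lH_{e'}(R_l)R_l\},\qquad \tau_l=\frac{\|\Lambda_l\|_F^2}{p}. \tag{4}
$$

Form $\tilde\Gamma$ by replacing $\tau_l$ with $\hat\tau_l$ from (6), and each off-diagonal entry of $R_l$ with the corresponding $-\hat\rho_e^{(l)}$ clipped to $[-1,1]$. Let $\hat\Gamma$ be a positive semidefinite matrix closest to $\tilde\Gamma$ in $\|\cdot\|_\infty$, which is found by a semidefinite program.

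Given $\mathcal D$, draw $\hat Z\sim\mathcal N(0,\hat\Gamma)$, and let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\hat Z\|_\infty$. As in Liu et al. (2024), we report

$$
\mathcal C_E(1-\alpha)=\{t:\|t-\hat T_E\|_\infty\le\hat q_{1-\alpha}\} \tag{5}
$$

and reject $H_{0,E}$ when this region excludes zero.

### 3.3 Estimation of the Temporal Factor

The covariance (4) depends on $\Lambda_l$ only through $\tau_l$, so the matrix itself need not be estimated accurately. Let $Y_{l,a}$ be the sum of $X^{(k,l)}X^{(k,l)\top}$ over fold $a$. Using cross-products in the spirit of Chen and Qin (2010), set

$$
\hat\tau_l=\frac{p\operatorname{tr}(Y_{l,1}Y_{l,2})}{\operatorname{tr}Y_{l,1}\,\operatorname{tr}Y_{l,2}},\quad\text{clipped to }[1,\kappa]. \tag{6}
$$

## 4 Theoretical Properties

**Assumption 1.** $4\le n_0\le n_l\le\kappa n_0$ for all $l$.

**Assumption 2.** $\operatorname{tr}\Lambda_l=p$ and $\|\Lambda_l\|\le\kappa$ for all $l$.

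**Assumption 3.** The eigenvalues of each $\Sigma_l$ lie in $[1/\kappa,\kappa]$.

**Assumption 4.** Each set $S_i^*=\{j\ne i:(\Omega_l)_{ij}\ne0\text{ for some }l\}$ has at most $d$ elements, where $d\ge1$ and $dL\le c_0N$.

Here $c_0\le1$ is a sufficiently small constant, and we fix $\gamma\ge\gamma_0$ for a sufficiently large constant $\gamma_0$. Both $c_0$ and $\gamma_0$ depend only on $\kappa$. Positive constants $c,C$ depend only on $\kappa$ and $\gamma$ unless stated otherwise. For $L=\log(mNq)$ and large $n_0$, all four assumptions follow from those of Liu et al. (2024). Assumption 2 allows singular temporal covariances and imposes no ordering on time.

The central quantity is

$$
\delta=d\eta\sqrt{\frac Nm}=d\sqrt{\frac LN}+\frac{dL}{\sqrt{mN}}.
$$

### 4.1 Non-asymptotic error bound for the selected neighborhoods

Measure the signal omitted by a set $S\not\ni i$ through

$$
D_i(S)=\sum_l\{(\Sigma_l)_{ii|S}-1/(\Omega_l)_{ii}\}.
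$$

This is nonnegative, and it vanishes when $S\supseteq S_i^*$.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-e^{-L}/2$, for all nodes $i$ and folds $a\neq b$,*

$$
|\hat S^{ab}_i|\le2(K+1)d\qquad\text{and}\qquad D_i(\hat S_i^{ab})\le Cd\,\frac{\sqrt{mL}+L}{N}.
$$

No minimum signal strength or irrepresentability condition is required.

### 4.2 Theoretical justification for the simultaneous edge testing

Define

$$
\mathcal E=\delta\sqrt h+\frac{h^{3/2}\log(mN|E|)}{\sqrt{mN}}+e^{-L},\qquad
\omega=\sqrt{\frac{m+L}{mN}}+\sqrt{\frac{L}{Nq}}+\frac{L}{n_0q}.
$$

**Proposition 2.** *Let $Z\sim\mathcal N(0,\Gamma)$. Under Assumptions 1–4, $\mathrm{KS}(\hat T_E-T_E,Z)\le C\mathcal E$.*

Our main theorem replaces $\Gamma$ by its estimate.

**Theorem 3.** *Under Assumptions 1–4, with probability at least $1-e^{-L}$,*

$$
\sup_{\mathcal A}\big|\mathbb P(\hat T_E-T_E\in\mathcal A)-\mathbb P(\hat Z\in\mathcal A\mid\mathcal D)\big|\le C(\mathcal E+h\omega\log N),
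$$

*where the supremum is over hyperrectangles.*

**Theorem 4.** *Suppose Assumptions 1–4 hold, and let $\alpha\in(0,1)$ and $\alpha'\in[e^{-L},1)$. Then*

$$
\big|\mathbb P\{T_E\in\mathcal C_E(1-\alpha)\}-(1-\alpha)\big|\le C(\mathcal E+h\omega\log N).
$$

*With probability at least $1-2\alpha'$,*

$$
\|\hat T_E-T_E\|_\infty\le C\big\{\sqrt{h+\log(1/\alpha')}+\delta\big\}. \tag{7}
$$

*The test has power at least $1-2\alpha'$ whenever $\|T_E\|_\infty\ge C\{\sqrt{h+\log(1/(\alpha\alpha'))}+\delta\}$.*

**Remark 1.** Take $L=\log(mNq)$ and $|E|\ge2$. Up to constants, each term in Theorem 3 is at most the bootstrap bound of Liu et al. (2024), whenever that bound is below one. For $m\ge L$, the term (1) is reduced by a factor of order $\sqrt{m/L}$.

Now take $L=\log q$, let $N\to\infty$, and suppose $N^{a}\le q\le\exp(N^{1/6})$ for some fixed $a>0$. All terms other than $\delta\sqrt h$ vanish uniformly in $m$, so the bootstrap is valid as soon as

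$$
N\gg d^2h\Big\{\log q+\frac{(\log q)^2}{m}\Big\}. \tag{8}
$$

For example, if $q=N$ and $d\asymp N^{1/3}$, the earlier results need $m\ll N^{1/3}$, while (8) holds for every $m$.

### 4.3 Optimality

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4, for given dimensions, sample sizes, $d$ and $\kappa$.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$. Let $L=\log q$ and $2\le d\le q^{1/2-\varepsilon}$, with $q$ sufficiently large in terms of $\varepsilon$. There is $c=c(\kappa,\varepsilon)>0$ such that the following hold for all $m$ and $E$.*

*(i) Every statistic $\tilde T_E$ satisfies $\sup_{\mathcal P}\mathbb P\{\|\tilde T_E-T_E\|_\infty\ge c(\sqrt h+\delta)\}\ge3/8$.*

*(ii) For every test of $H_{0,E}$ against $\|T_E\|_\infty\ge c\sqrt h$, the two worst-case error probabilities over $\mathcal P$ sum to at least $3/4$. If $E$ touches at most $q/2$ nodes, the same holds against $\|T_E\|_\infty\ge c(\sqrt h+\delta)$.*

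*(iii) If the edges of $E$ are disjoint and $d|E|\le q^{1/2-\varepsilon}$, every statistic $\tilde T_E$ satisfies*

$$
\sup_{\mathcal P}\mathrm{KS}(\tilde T_E-T_E,Z)\ge c\min\{1,\delta\sqrt h\}-q^{-\varepsilon/2}.
$$

**Remark 2.** By (7) and part (i), the minimax rate for $T_E$ is

$$
\sqrt{\log(3|E|)}+d\sqrt{\frac{\log q}{N}}+\frac{d\log q}{\sqrt{mN}} .
$$

Part (iii) shows that (8) is necessary for the Gaussian approximation on the edge sets it covers, which include a single edge. The first claim of part (ii) is the conjecture of Liu et al. (2024). All the hard instances have $\Lambda_l=I$, and the alternatives have the same nonnegative partial correlations in every group. The bounds therefore also hold for vector-variate data and for alternatives with known signs.

## 5 Conclusion

The per-group sample size needed for pooled inference on an edge falls from $d^2(\log q)^2$ at $m=1$ to $d^2\log q$ at $m\asymp\log q$, and it stays there for all larger $m$. The growth in $m$ seen in earlier guarantees can be removed entirely.

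The results are theoretical. We have not optimized the constants in the selection step or studied its numerical performance. We make no optimality claim for the terms of Theorem 3 other than $\delta\sqrt h$, for the factor $\sqrt h$ in that term on general edge sets, or for degrees $d=q^{1/2-o(1)}$ and above.

## Appendix A. Proofs

When one group is under discussion, we drop the index $l$. A stacked fold is a matrix $X$ with $\nu\in[N/7,\kappa N]$ rows and row covariance $\bar\Lambda=I\otimes\Lambda$. Thus $\operatorname{tr}\bar\Lambda=\nu$ and $\|\bar\Lambda\|\le\kappa$. We write $X_U$ for the columns in $U$, and $\hat\Sigma_a=X^\top X/\nu$ for fold $a$.

Principal submatrices and Schur complements of $\Sigma$ and $\Omega$ have eigenvalues in $[1/\kappa,\kappa]$. Lemmas 2 and 3 below are applied only with set sizes and moment orders at most $C(\kappa)dL$, which Assumption 4 permits.

### A.1 Preliminary lemmas

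We use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) in moment form. For a standard Gaussian vector $g$, a symmetric matrix $M$ and $r\ge1$,

$$
\|g^\top Mg-\operatorname{tr}M\|_{L^r}\le C(\sqrt r\,\|M\|_F+r\|M\|). \tag{9}
$$

The next four lemmas are proved in Appendix B.

**Lemma 1.** *Let $t\ge2$ be even. Let $Y_1,\dots,Y_m$ be independent and centered, with $\|Y_l\|_{L^r}\le\sigma_l\sqrt r+br$ for $2\le r\le t$. With probability at least $1-e^{-t}$,*

$$
\Big|\sum_lY_l\Big|\le C\Big\{\Big(t\sum_l\sigma_l^2\Big)^{1/2}+b(\sqrt{mt}+t)\Big\}.
$$

**Lemma 2.** *Let $U,J$ be disjoint, with $|U|\le cN$, and let $1\le r\le cN$. In one fold, put $\hat\beta=(X_U^\top X_U)^{-1}X_U^\top X_J$ and $\beta=\Sigma_{UU}^{-1}\Sigma_{UJ}$. Then $\mathbb E\hat\beta=\beta$, and for unit vectors $u,v$,*

$$
\|u^\top(X_U^\top X_U)^{-1}u\|_{L^r}\le C/N,\qquad\|u^\top(\hat\beta-\beta)v\|_{L^r}\le C\sqrt{r/N}.
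$$

For a positive definite $2\times2$ matrix, let $\mathrm{cor}(\Psi)=\Psi_{12}/\sqrt{\Psi_{11}\Psi_{22}}$. Let $\nabla\mathrm{cor}(\Psi)$ be its gradient on symmetric matrices, for the trace inner product. Scale invariance gives $\operatorname{tr}\{\nabla\mathrm{cor}(\Psi)\Psi\}=0$.

Fix $e$ and $A\subseteq[q]\setminus e$. Define $\Xi_A\in\mathbb R^{q\times2}$ by $X\Xi_A=X_e-X_A\Sigma_{AA}^{-1}\Sigma_{Ae}$, and put

$$
\Psi_A=\Sigma_{ee|A},\qquad\rho(A)=\mathrm{cor}(\Psi_A),\qquad Q_A=\Xi_A\nabla\mathrm{cor}(\Psi_A)\Xi_A^\top .
$$

Since $\Xi_A^\top\Sigma\Xi_A=\Psi_A$, we have $\operatorname{tr}(Q_A\Sigma)=0$. A subscript $*$ refers to $A=[q]\setminus e$, for which $\rho(A)=\rho_e$.

**Lemma 3.** *Let $\hat\rho$ be (2), computed with a fixed set $A$ of size at most $cN$. Then $\mathbb E\hat\rho=\rho(A)$. For $2\le r\le cN$,*

$$
\|\hat\rho-\rho(A)\|_{L^r}\le C\sqrt{\frac rN},\qquad
\Big\|\hat\rho-\rho(A)-\tfrac12\operatorname{tr}\{Q_A(\hat\Sigma_a+\hat\Sigma_b)\}\Big\|_{L^r}\le\frac{Cr\sqrt{|A|+1}}{N}.
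$$

**Lemma 4.** *Let $O=[q]\setminus(A\cup e)$ and $\Delta=\|\Omega_{Oe}\|_F^2$. Then $\Delta\le2\kappa^2$, $|\rho(A)-\rho_e|\le C\Delta$ and $\|Q_A-Q_*\|_F\le C\sqrt\Delta$.*

### A.2 Proof of Theorem 1

Fix $i$ and the two folds, and write $D=D_i$. Let $\hat F(J|S)=\sum_{j\in J}\hat F_j(S)$ and $\hat B(J|U)=\sum_{j\in J}\hat B_j(U)$. Define $F$ and $B$ in the same way from the population coefficients. These are sums of squares, additive in $J$.

*Step 1: uniform concentration.* Let $s<2d$, $|J|=s$, $|S|=Ks$ and $|U|=(K+1)s$. Either score has the form $\sum_l\langle v_l+\zeta_l,v_l+\zeta_l'\rangle$, where $v_l\in\mathbb R^s$ is fixed and the vectors $\zeta_l,\zeta_l'$ are independent and centered.

By Lemma 2, each unit projection of $\zeta_l$ or $\zeta_l'$ has $L^r$ norm at most $C\sqrt{r/N}$. Apply this at order $r\vee s$ on a $1/2$-net of the sphere of size at most $5^s$. This gives $\big\|\|\zeta_l'\|\big\|_{L^r}\le C\sqrt{(s+r)/N}$. Conditioning on $\zeta_l'$ in the product term,

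$$
\big\|\langle v_l,\zeta_l+\zeta_l'\rangle+\langle\zeta_l,\zeta_l'\rangle\big\|_{L^r}\le C\sqrt r\Big(\frac{\|v_l\|}{\sqrt N}+\frac{\sqrt s}{N}\Big)+\frac{Cr}{N}.
$$

Apply Lemma 1, taking $t$ to be the least even integer with $t\ge(K+10)sL$. With probability at least $1-e^{-t}$, the score differs from $V=\sum_l\|v_l\|^2$ by at most

$$
C\sqrt{sLV/N}+Cs\eta\le V/2+C_1s\eta .
$$

At level $s$ there are at most $q^{(K+3)s}$ triples $(i,S,J)$, and at most as many triples $(i,U,J)$. There are six pairs of folds. Hence, outside an event of probability at most $12\sum_{s\ge1}e^{-7sL}\le e^{-L}/2$, all these scores satisfy

$$
|\hat F-F|\le F/2+C_1s\eta,\qquad|\hat B-B|\le B/2+C_1s\eta. \tag{10}
$$

The rest of the argument is deterministic.

*Step 2: population inequalities.* In one group, adding $J$ to $S$ lowers the residual variance by $\Sigma_{iJ|S}\Sigma_{JJ|S}^{-1}\Sigma_{Ji|S}$. The coefficient vector in the forward score is $\Sigma_{Ji|S}/\Sigma_{ii|S}$. Therefore

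$$
\kappa^{-3}F(J|S)\le D(S)-D(S\cup J)\le\kappa^3F(J|S). \tag{11}
$$

Let $\beta^{(l)}(U)$ be the population coefficient vector of $i$ on $U$, padded with zeros. Let $\beta^{(l)}_*$ be the vector for $U=[q]\setminus\{i\}$. Deleting $J$ from $U$ raises the residual variance by $\beta_J(U)^\top\Sigma_{JJ|U\setminus J}\,\beta_J(U)$. This and Pythagoras' theorem give

$$
D(U\setminus J)-D(U)\le\kappa B(J|U),\qquad\sum_l\|\beta^{(l)}(U)-\beta_*^{(l)}\|^2\le\kappa D(U). \tag{12}
$$

*Step 3: contraction.* Suppose the iteration is run at the level with $d\le s<2d$. Some admissible set $J^*$ of size $s$ contains $S_i^*\setminus S$, and (11) gives $F(J^*|S)\ge\kappa^{-3}D(S)$. The added set $J$ maximizes $\hat F(\cdot|S)$, so (10) yields $F(J|S)\ge\frac13F(J^*|S)-\frac43C_1s\eta$. With $x=1/(6\kappa^6)$, (11) now gives

$$
D(U)\le(1-2x)D(S)+2C_1s\eta .
$$

At least $Ks$ nodes of $U$ lie outside $S_i^*$, and every $\beta_*^{(l)}$ vanishes on them. By (12), some $s$ of them have total population backward score at most $\kappa D(U)/K$. By (10), the deleted set $J'$ then satisfies $B(J'|U)\le3\kappa D(U)/K+4C_1s\eta$. Since $3\kappa^2/K\le x$,

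$$
D(U\setminus J')\le(1+x)D(U)+4\kappa C_1s\eta\le(1-x)D(S)+Cs\eta .
$$

Initially $D\le\kappa m$. After the prescribed number of iterations, $D(S)\le\kappa/N+Cs\eta\le C_2s\eta$. The constants $C_1$ and $C_2$ depend only on $\kappa$.

*Step 4: stopping.* At that level, (10) and (11) give $\hat F(J|S)\le\gamma_0s\eta$ for every admissible $J$, where $\gamma_0=\frac32\kappa^3C_2+C_1$. So the algorithm stops at some level $s<2d$, and its output has at most $(K+1)s$ nodes.

If it returns $[q]\setminus\{i\}$, then $D=0$. Otherwise, the stopping rule and (10) give $F(J|S)\le2(\gamma+C_1)s\eta$ for all admissible $J$ of size $s$. Cover $S_i^*\setminus S$ by $\lceil d/s\rceil$ such sets. Then (11) gives $D(S)\le C(d+s)\eta\le Cd\eta$. ∎

### A.3 Proof of Proposition 2

*Step 1: linearization.* Define

$$
\Theta_e=\sum_l\sqrt{N_l/m}\sum_af_{l,a}\operatorname{tr}(Q_{l,*}\hat\Sigma_{l,a}).
$$

We show that, with probability at least $1-e^{-L}$,

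$$
\max_e|\hat T_e-T_e-\Theta_e|\le C\delta. \tag{13}
$$

Fix $e=\{i,j\}$ and folds $a,b$. Condition on the other two folds of all groups, and suppose that the sets selected on them satisfy the conclusion of Theorem 1. Then $A$ is fixed and $|A|\le4(K+1)d$.

The omitted set $O$ of Lemma 4 is disjoint from both selected neighborhoods. For node $i$ we have $(\Omega_l)_{Oi}=-(\Omega_l)_{ii}(\beta_*^{(l)})_O$, and likewise for $j$. The second inequality in (12) therefore gives

$$
\sum_l\Delta_l\le\kappa^3\{D_i(\hat S_i^{a'b'})+D_j(\hat S_j^{a'b'})\}\le Cd\eta. \tag{14}
$$

Write

$$
\hat\rho_e^{(l,ab)}-\rho_e^{(l)}-\tfrac12\operatorname{tr}\{Q_{l,*}(\hat\Sigma_{l,a}+\hat\Sigma_{l,b})\}=\{\rho^{(l)}(A)-\rho_e^{(l)}\}+Y_l .
$$

By Lemma 4 and (14), the absolute values of the terms in braces on the right sum to at most $Cd\eta$.

The variable $Y_l$ is the remainder in Lemma 3 plus $\frac12\operatorname{tr}\{(Q_{l,A}-Q_{l,*})(\hat\Sigma_{l,a}+\hat\Sigma_{l,b})\}$. The $Y_l$ are independent, and they are centered because (2) is unbiased. Lemmas 3 and 4 and (9) give

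$$
\|Y_l\|_{L^r}\le C\sqrt{r\Delta_l/N}+Cr\sqrt d/N .
$$

Apply Lemma 1 with the least even $t\ge6L$. With conditional probability at least $1-e^{-6L}$,

$$
\Big|\sum_l\pi_{l,ab}\sqrt{N_l/N}\;Y_l\Big|\le C\sqrt{Ld\eta/N}+C\sqrt d\,\eta\le Cd\eta,
$$

where we used $L/N\le\eta$. There are at most $3q^2$ choices of $e$ and $\{a,b\}$, and $3q^2e^{-6L}\le e^{-L}/9$. Multiply by $\sqrt{N/m}$ and sum over the pairs of folds. The identities for the weights $\pi_{l,ab}$ then give (13).

*Step 2: Gaussian approximation of $\Theta_E$.* We use Theorem 2.2 of Chernozhukov et al. (2023). Let $Y_1,\dots,Y_n\in\mathbb R^k$ be independent and centered, with $n,k\ge3$. Suppose the covariance of $n^{-1/2}\sum_tY_t$ has unit diagonal and smallest eigenvalue at least $\sigma^2>0$. Then for every $\psi>0$, the KS distance from this sum to the Gaussian vector with the same covariance is at most $C(\sigma)$ times

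$$
\log n\bigg\{\sqrt{\frac{M_1\log^3k}{n}}+\frac{\sqrt{M_2}\log^2k}{n}\bigg\}+\sqrt{\frac{M_3\log^2k\,\log n\,\log(kn)}{n}}+\frac{\psi\log^{3/2}k}{\sqrt n}.
$$

Here $M_1=\max_jn^{-1}\sum_t\mathbb EY_{tj}^4$, $M_2=\mathbb E\max_{t,j}Y_{tj}^4$ and $M_3=\max_t\mathbb E[\|Y_t\|_\infty^4\mathbf 1\{\|Y_t\|_\infty>\psi\}]$.

By Appendix C, after its coordinates are rescaled, $\Theta_E$ is such a sum. It has $n=\sum_lN_l\asymp mN$ and $\sigma\ge c$, and the coordinates of its summands have sub-exponential norm at most $C$. If $|E|<3$, append independent Gaussian coordinates.

Put $u=\log(kn)$ and $\psi=Cu$. Then $M_1,M_3\le C$ and $M_2\le Cu^4$, so the bound is

$$
C\frac{h^{3/2}u}{\sqrt n}\Big(1+\frac{u\sqrt h\log n}{\sqrt n}\Big).
$$

We may assume $h^{3/2}u\le\sqrt n$. Then $h\le Cn^{1/5}$, and the bracket is bounded. Thus $\mathrm{KS}(\Theta_E,Z)\le Ch^{3/2}\log(mN|E|)/\sqrt{mN}$.

*Step 3: anti-concentration.* Let $G\in\mathbb R^k$, $k\geq2$, be centered Gaussian with variances at least $c$. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that $\mathbb P(G\le y+x\mathbf 1)-\mathbb P(G\le y)\le Cx\sqrt{\log k}$ for all $y$ and all $x>0$. Apply it to $(Z,-Z)$. Moving all faces of a rectangle by $C\delta$ then changes its Gaussian probability by at most $C\delta\sqrt h$. Combining this with (13) and Step 2 proves the proposition. ∎

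### A.4 Proof of Theorem 3

We may assume $\delta\le1$ and $\omega\le1$, since the bound is otherwise trivial. Each trace in (4) is a fixed polynomial in at most six entries of $R_l$, and $\tau_l\in[1,\kappa]$. Since $\Gamma$ is positive semidefinite,

$$
\|\hat\Gamma-\Gamma\|_\infty\le2\|\tilde\Gamma-\Gamma\|_\infty\le\frac Cm\max_e\sum_l|\hat\rho^{(l)}_e-\rho^{(l)}_e|+\frac Cm\sum_l|\hat\tau_l-\tau_l|, \tag{15}
$$

where the maximum is over all pairs of nodes.

For the first term, condition as in Section A.3. By Lemma 3, the variables $|\hat\rho_e^{(l,ab)}-\rho^{(l)}(A)|$ have means at most $C/\sqrt N$. After centering, they satisfy Lemma 1 with $\sigma_l=C/\sqrt N$ and $b=0$. Use the same union bound as before, together with Lemma 4 and (14). On the event of Theorem 1, outside a further event of probability $e^{-L}/9$, the first term is at most

$$
C\big\{N^{-1/2}+\sqrt{L/(mN)}+d\eta/m\big\}\le C\omega,
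$$

because $d\eta/m=\delta/\sqrt{mN}$.

For the second term, fix a group. Let $\hat\Lambda_a=Y_{l,a}/(n_lf_{l,a}\operatorname{tr}\Sigma)$ and $V_a=\hat\Lambda_a-\Lambda$, so that $\mathbb EV_a=0$. By (9), for symmetric $M$ and $2\le r\le n_0q$,

$$
\|\operatorname{tr}(MV_a)\|_{L^r}\le C\|M\|_F\sqrt{r/(n_0q)}.
$$

Hence $p^{-1}\operatorname{tr}V_a$ and $p^{-1}\operatorname{tr}(\Lambda V_a)$ have $L^r$ norms at most $C\sqrt{r/(Nq)}$. Applying the inequality entrywise gives $\big\|\|V_2\|_F\big\|_{L^r}\le Cp\sqrt{r/(n_0q)}$. Conditioning on $V_2$ then gives $\|p^{-1}\operatorname{tr}(V_1V_2)\|_{L^r}\le Cr/(n_0q)$.

Because of the clipping,

$$
|\hat\tau_l-\tau_l|\le C\big\{|p^{-1}\operatorname{tr}(\hat\Lambda_1\hat\Lambda_2)-\tau_l|+|p^{-1}\operatorname{tr}V_1|+|p^{-1}\operatorname{tr}V_2|\big\}.
$$

Therefore $\|\hat\tau_l-\tau_l\|_{L^r}\le C\{\sqrt{r/(Nq)}+r/(n_0q)\}$, and this bound is trivial for $r>n_0q$. By Minkowski's and Markov's inequalities with $r=3L$, the second term of (15) is at most $C\omega$ outside an event of probability $e^{-3L}$. In total, $\|\hat\Gamma-\Gamma\|_\infty\le C\omega$ with probability at least $1-e^{-L}$.

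We finish with the comparison inequality of Fang and Koike (2021), as stated in Lemma 2.1 of Chernozhukov et al. (2023). Let a $k\times k$ covariance matrix, $k\ge3$, have unit diagonal and smallest eigenvalue $\sigma^2$, and let a second one differ from it entrywise by at most $x\sigma^2$. Then the two centered Gaussian laws are within KS distance $Cx(1\vee|\log x|)\log k$.

By (18) and $N^{-1/2}\le\omega\le1$, it follows after rescaling and padding that the conditional law of $\hat Z$ is within $Ch\omega\log N$ of the law of $Z$. Proposition 2 completes the proof. ∎

### A.5 Proof of Theorem 4

Let $\varrho=C(\mathcal E+h\omega\log N)$. By Section A.4, with probability at least $1-e^{-L}$, the value $\hat q_{1-\alpha}$ lies between the quantiles of $\|Z\|_\infty$ of orders $1-\alpha-\varrho$ and $1-\alpha+\varrho$. Orders outside $(0,1)$ are read as giving $0$ or $\infty$. These quantiles are deterministic and $\|Z\|_\infty$ has a continuous law, so Proposition 2 gives the coverage bound.

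By (17), $\Theta_e$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $C$ and spectral norm at most $C/\sqrt{mN}$. Apply (9) with $r=h+\log(1/\alpha')\le4L$, followed by Markov's inequality and a union bound. With probability at least $1-\alpha'$,

$$
\|\Theta_E\|_\infty\le C(\sqrt r+r/\sqrt{mN})\le C(\sqrt r+\delta).
$$

Together with (13), this proves (7).

Finally, clipping ensures that $\|\hat\Gamma\|_\infty\le2\|\tilde\Gamma\|_\infty\le C$ always holds. Hence $\hat q_{1-\alpha}\le C\sqrt{h+\log(1/\alpha)}$, and the power statement follows from (7). ∎

### A.6 Proof of Theorem 5

Take $\Lambda_l=I$, so that group $l$ consists of $N_l$ independent rows. Let $\phi_M$ be the density of $\mathcal N(0,I+M)$. For symmetric $M,M'$ of norm less than one, a Gaussian integral gives

$$
\int\phi_M\phi_{M'}/\phi_0=\det(I-MM')^{-1/2}. \tag{16}
$$

We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

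*Step 1: the term $\sqrt h$.* Let $n=\sum_lN_l$ and $r^2=\log(1+|E|/4)/(8n)$. Since $\log q\le N$, we have $r\le1/2$. For $e\in E$, let $\mathbb P_e$ be the model in which every $\Sigma_l$ is the identity, except for correlation $r$ on the pair $e$. This model lies in $\mathcal P$ and has $T_e\ge r\sqrt{mN}\ge c\sqrt h$.

The integral (16) equals $1$ for distinct edges, because $MM'$ is then nilpotent. It equals $(1-r^2)^{-1}$ for equal edges. So the uniform mixture of the $\mathbb P_e$ has $\chi^2$ divergence

$$
\frac{(1-r^2)^{-n}-1}{|E|}\le\frac{e^{2nr^2}-1}{|E|}\le\frac14
$$

from the model with all $\Sigma_l=I$. The total variation distance is at most $1/4$.

*Step 2: hidden common neighbors.* We adapt the sparse mixtures of Ren et al. (2015) and Cai and Guo (2017). The support is shared by the groups, while random signs, as in Baraud (2002), are drawn independently in each group. The resulting scale $\sqrt{m\log q}+\log q$ is familiar from group-sparse sequence models (Kolar et al., 2011; Kotekal and Gao, 2024).

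Take $k$ disjoint edges, with $dk\le q^{1/2-\varepsilon}$. Give each its own pool of $q'\ge q/(2k)$ further nodes. The $k$ blocks will be independent, and any remaining nodes are independent standard Gaussian. Put

$$
\lambda=\varepsilon\log q,\qquad a^2=\frac{\max\{\lambda/m,\sqrt{\lambda/m}\}}{6\kappa N},\qquad t=(d-1)a^2 .
$$

Assumption 4 gives $t\le1/4$. In one block, write $(x_1,x_2)$ for the endpoints of the edge and $y\sim\mathcal N(0,I_{q'})$ for the pool.

Under $\mathbb P_0$, in every group, $(x_1,x_2)$ is independent of $y$ and has variances $1+t$ and covariance $t$. Its partial correlation is $\rho=t/(1+t)$. Each of the $k$ edges therefore has

$$
T_e=\mu:=\rho\sum_l\sqrt{N_l/m}\ge c\delta .
$$

For the mixture $\bar{\mathbb P}$, draw a uniform $(d-1)$-subset of the pool. Let $v_l$ have independent entries $\pm a$ on this subset and zeros elsewhere, with signs independent across $l$. All draws are independent across blocks. In group $l$, set

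$$
x_1=v_l^\top y+g_1,\qquad x_2=v_l^\top y+g_2,
$$

with independent standard Gaussian $g_1,g_2$. The endpoints are conditionally independent, so $\rho_e^{(l)}=0$. The union graph has degree at most $d$, and each of its edges meets a pool.

Let $x_\pm=(x_1\pm x_2)/\sqrt2$. In all these models $x_-$ is standard Gaussian and independent of $(x_+,y)$, and $x_+$ has variance $1+2t$. In a mixture component, $(x_+,v_l^\top y/\sqrt t)$ has a covariance matrix of determinant $1$ and trace $2+2t\le5/2$. All spatial eigenvalues thus lie in $[1/2,2]$, and all the models belong to $\mathcal P$.

After standardizing $x_+$, the models differ only in the covariance of $x_+$ with $y$. It is zero under $\mathbb P_0$ and $w_l=\sqrt{2/(1+2t)}\,v_l$ in a mixture component, with $\|w_l\|^2\le1/3$. By (16), for one block and two independent draws from the prior,

$$
1+\chi^2=\mathbb E\prod_l(1-\langle w_l,w_l'\rangle)^{-N_l}.
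$$

For $|x|\le1/3$, an integer $n\ge1$ and $z=\operatorname{artanh}x$,

$$
\tfrac12\{(1-x)^{-n}+(1+x)^{-n}\}=(\cosh z)^n\cosh(nz)\le\cosh(2nz)\le\cosh(3nx).
$$

Let $Y$ be the size of the intersection of the two supports. Given the supports, the products $\langle w_l,w_l'\rangle$ are independent. Each equals $b$ times a sum of $Y$ independent signs, where $b\le2a^2$. By symmetry and $\log\cosh x\le\min(x,x^2)$,

$$
1+\chi^2\le\mathbb E\{\cosh(6\kappa Na^2)\}^{mY}\le\mathbb Ee^{\lambda Y}\le\exp(d^2e^\lambda/q').
$$

The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). Over all $k$ blocks, $1+\chi^2\le\exp(2k^2d^2q^{\varepsilon-1})\le\exp(2q^{-\varepsilon})$. For large $q$,

$$
\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le q^{-\varepsilon/2}\le1/4 .
$$

*Step 3: parts (i) and (ii).* Any test between two mixtures at total variation distance at most $1/4$ has errors summing to at least $3/4$. An estimator yields such a test by thresholding at half the separation. So Step 1 gives (i) and (ii) at the scale $\sqrt h$.

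Step 2, with $k=1$, any $e\in E$ and all other nodes as the pool, gives (i) at the scale $\delta$. If $E$ touches at most $q/2$ nodes, use the untouched nodes as the pool. Every mixture component then satisfies $H_{0,E}$, which gives (ii) at the scale $\delta$. Taking the larger of the two scales proves both parts.

*Step 4: part (iii).* Use Step 2 with $k=|E|$ and $q'=\lfloor q/k\rfloor-2$. Every mixture component has $T_E=0$ and $\Gamma=I$. The model $\mathbb P_0$ has $T_E=\mu\mathbf 1$ and $\Gamma=(1-\rho^2)^2I$.

Let $\varrho$ be the supremum in (iii), and let $\Phi$ be the standard normal distribution function. Choose $x\ge0$ with $\Phi(x)^k=1/2$. The event $\{\min_e\tilde T_e>-x\}$ has probability at most $1/2+\varrho$ under $\bar{\mathbb P}$, and at least $\Phi(x+\mu)^k-\varrho$ under $\mathbb P_0$. Hence

$$
2\varrho\ge\Phi(x+\mu)^k-\tfrac12-q^{-\varepsilon/2}.
$$

On $[x,\infty)$, the normal hazard rate is at least $\max(x,\sqrt{2/\pi})\ge c\sqrt h$. With $\vartheta=e^{-c\mu\sqrt h}$, it follows that

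$$
\Phi(x+\mu)\ge1-\vartheta\{1-\Phi(x)\}\ge\Phi(x)^\vartheta .
$$

Thus $\Phi(x+\mu)^k-1/2\ge2^{-\vartheta}-1/2\ge c\min(1,\mu\sqrt h)$. Since $\mu\ge c\delta$, part (iii) follows. ∎

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 1

Symmetrization gives $\|\sum_lY_l\|_{L^t}\le2\|\sum_l\epsilon_lY_l\|_{L^t}$ for independent random signs $\epsilon_l$. Let $Y_l'=\sigma_lg_l+b\zeta_l$, where the $g_l$ are standard Gaussian, the $\zeta_l$ are standard Laplace, and all are independent. By Jensen's inequality, $\|Y_l'\|_{L^r}\ge c(\sigma_l\sqrt r+br)$.

The $t$-th moment of a sum of independent symmetric variables is a polynomial with nonnegative coefficients in their even moments of order at most $t$. Therefore $\|\sum_l\epsilon_lY_l\|_{L^t}\le C\|\sum_lY_l'\|_{L^t}$. Gaussian moments and Bernstein's inequality bound the last norm by the expression in the lemma. Markov's inequality finishes the proof. ∎

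### B.2 Proof of Lemma 2

The quantities depend only on $X^\top X$, so we may rotate the rows to make $\bar\Lambda$ diagonal. Since $\operatorname{tr}\bar\Lambda=\nu$ and $\|\bar\Lambda\|\le\kappa$, the number $\nu_0$ of its eigenvalues that are at least $1/2$ satisfies $\nu_0\ge\nu/(2\kappa)$. Hence $X_U^\top X_U\succeq W/2$, where $W$ is Wishart with $\nu_0$ degrees of freedom and scale $\Sigma_{UU}$.

Now $u^\top W^{-1}u$ has the law of $u^\top\Sigma_{UU}^{-1}u/\chi^2_f$, where $f=\nu_0-|U|+1\ge\nu_0/2$. For integers $r\le f/4$,

$$
\mathbb E(\chi_f^2)^{-r}=\prod_{j=1}^r(f-2j)^{-1}\le(2/f)^r .
$$

This proves the first bound.

The vector $(X_J-X_U\beta)v$ is independent of $X_U$ and has law $\mathcal N(0,(v^\top\Sigma_{JJ|U}v)\bar\Lambda)$. Given $X_U$, the variable $u^\top(\hat\beta-\beta)v$ is therefore centered Gaussian, with variance at most $\kappa^2u^\top(X_U^\top X_U)^{-1}u$. The remaining claims follow. ∎

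### B.3 Proof of Lemma 3

*Moments.* In one fold, let $W$ be the $2\times2$ Gram matrix of the two residual vectors. Then $1/W_{11}$ is a diagonal entry of $(X_{A\cup\{i\}}^\top X_{A\cup\{i\}})^{-1}$, and $W_{11}\le\|X_i\|^2$. The same holds for $W_{22}$ with $j$ in place of $i$.

By Lemma 2, (9) and the Cauchy–Schwarz inequality, the ratios $(W_{22}/W_{11})^{\pm1}=e^{\pm2u}$ have bounded $L^r$ norms for $r\le cN$. Since $|\hat\rho|\le e^{(|u_a|+|u_b|)/2}$, we obtain $\|\hat\rho\|_{L^r}\le C$ in this range.

*Unbiasedness.* Map positive definite $2\times2$ matrices to the upper half-plane by

$$
z(W)=\frac{W_{12}+\mathrm i\sqrt{\det W}}{W_{11}} .
$$

For the residual Gram matrix, $z(W)=e^{u+\mathrm i\theta}$. Write $\Psi=\Psi_A$ and $z_0=z(\Psi)$, so that $\cos(\arg z_0)=\rho(A)$. Then

$$
\Psi=\Upsilon^\top\Upsilon,\qquad\text{where}\quad \Upsilon=\sqrt{\Psi_{11}}\begin{pmatrix}1&\operatorname{Re}z_0\\0&\operatorname{Im}z_0\end{pmatrix}.
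$$

We can write $X\Xi_A=\bar\Lambda^{1/2}G\Upsilon$, where $G=(g_1,g_2)\in\mathbb R^{\nu\times2}$ is standard Gaussian and independent of $X_A$. Let $\Pi$ be the projection onto the columns of $X_A$, and put $M=\bar\Lambda^{1/2}(I-\Pi)\bar\Lambda^{1/2}$. Then $\|M\|\le\kappa$ and $\operatorname{tr}M\ge\nu-\kappa|A|\ge\nu/2$, so $M$ has rank at least two. With $W^0=G^\top MG$,

$$
W=\Upsilon^\top W^0\Upsilon,\qquad z(W)=\operatorname{Re}z_0+(\operatorname{Im}z_0)\,z(W^0).
$$

Put $\zeta=g_1+\mathrm ig_2$. Direct calculation gives

$$
w:=\frac{z(W^0)-\mathrm i}{z(W^0)+\mathrm i}=\frac{W^0_{22}-W^0_{11}-2\mathrm iW^0_{12}}{\operatorname{tr}W^0+2\sqrt{\det W^0}}=\frac{-\zeta^\top M\zeta}{\operatorname{tr}W^0+2\sqrt{\det W^0}} .
$$

Replacing $\zeta$ by $e^{\mathrm i\varphi}\zeta$ preserves the law of $G$ and leaves the denominator unchanged. It multiplies $w$ by $e^{2\mathrm i\varphi}$. Thus $w$ has a rotation-invariant law on the open unit disk.

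Moreover, $z(W)=(z_0-\bar z_0w)/(1-w)$. With principal branches, $z(W)^{\pm1/2}$ are therefore holomorphic functions of $w$ on the disk. They are integrable by the moment bounds above. Conditioning on $|w|$ and applying the mean value property gives

$$
\mathbb E\,z(W)^{\pm1/2}=z_0^{\pm1/2}.
$$

Let $z_a$ and $z_b$ be the values of $z(W)$ in the two folds. They are independent, so

$$
\mathbb E\Big[e^{(u_a-u_b)/2}\cos\frac{\theta_a+\theta_b}{2}\Big]=\operatorname{Re}\mathbb E\Big[z_a^{1/2}\,\overline{z_b^{-1/2}}\Big]=\operatorname{Re}\Big[z_0^{1/2}\,\overline{z_0^{-1/2}}\Big]=\rho(A).
$$

Averaging this identity with the one obtained by exchanging $a$ and $b$ gives $\mathbb E\hat\rho=\rho(A)$.

*Expansion.* In each fold, let $V=W/\operatorname{tr}M-\Psi$. By (9), applied conditionally on $X_A$, we have $\big\|\|V\|\big\|_{L^r}\le C\sqrt{r/N}$ for $r\le N$.

By scale invariance, $\hat\rho$ is a smooth function of $(\Psi+V_a,\Psi+V_b)$, equal to $\rho(A)$ at $V_a=V_b=0$. The hyperbolic cosine has zero derivative there. So the differential is $\frac12\operatorname{tr}\{\nabla(V_a+V_b)\}$, where $\nabla=\nabla\mathrm{cor}(\Psi)$. With $v=\|V_a\|+\|V_b\|$,

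$$
|\hat\rho-\rho(A)|\le C(1+|\hat\rho|)v,\qquad\big|\hat\rho-\rho(A)-\tfrac12\operatorname{tr}\{\nabla(V_a+V_b)\}\big|\le C(1+|\hat\rho|)v^2 .
$$

These inequalities follow from Taylor's theorem when $v\le1/(2\kappa)$, and they are trivial otherwise. By Hölder's inequality, the right sides have $L^r$ norms at most $C\sqrt{r/N}$ and $Cr/N$.

It remains to compare the linear terms. In each fold,

$$
\operatorname{tr}(\nabla V)-\operatorname{tr}(Q_A\hat\Sigma)=\operatorname{tr}(\Upsilon\nabla\Upsilon^\top G^\top M'G),\qquad M'=\frac{M}{\operatorname{tr}M}-\frac{\bar\Lambda}{\nu}.
$$

Given $X_A$, this quadratic form is centered, because $\operatorname{tr}(\Upsilon\nabla\Upsilon^\top)=\operatorname{tr}(\nabla\Psi)=0$. The matrix $\bar\Lambda-M$ has rank at most $|A|$ and norm at most $\kappa$. Hence

$$
\|M'\|_F\le C\big(\sqrt{|A|}/N+|A|/N^{3/2}\big)\le C\sqrt{|A|}/N .
$$

By (9), the form has $L^r$ norm at most $Cr\sqrt{|A|}/N$. ∎

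### B.4 Proof of Lemma 4

The bound $\Delta\le2\kappa^2$ follows from $\|\Omega\|\le\kappa$. Block inversion gives

$$
\Psi_*^{-1}=\Omega_{ee},\qquad\Psi_A^{-1}=\Omega_{ee}-\Omega_{eO}\Omega_{OO}^{-1}\Omega_{Oe}.
$$

Thus $\|\Psi_A-\Psi_*\|\le\kappa^3\Delta$.

The matrix $\Sigma\Xi_*$ vanishes outside the rows in $e$, while $\Xi_A-\Xi_*$ vanishes on those rows. Hence

$$
(\Xi_A-\Xi_*)^\top\Sigma(\Xi_A-\Xi_*)=\Psi_A-\Psi_*,
$$

and $\|\Xi_A-\Xi_*\|_F\le C\sqrt\Delta$. Also $\|\Xi_A\|,\|\Xi_*\|\le\kappa$. Both $\mathrm{cor}$ and $\nabla\mathrm{cor}$ are bounded and Lipschitz on the matrices with spectrum in $[1/\kappa,\kappa]$. The two remaining bounds follow. ∎

## Appendix C. Derivation of the Asymptotic Covariance

For $2\times2$ matrices, $\mathrm{cor}(\Psi)=-\mathrm{cor}(\Psi^{-1})$. Differentiating gives $\nabla\mathrm{cor}(\Psi)=\Psi^{-1}\nabla\mathrm{cor}(\Psi^{-1})\Psi^{-1}$. Since $\Xi_*=\Omega_{\cdot e}\Psi_*$,

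$$
Q_*=\Omega_{\cdot e}\nabla\mathrm{cor}(\Omega_{ee})\Omega_{e\cdot}.
$$

If $x\sim\mathcal N(0,\Sigma)$, then $\xi=\operatorname{diag}(\Omega)^{-1/2}\Omega x$ has law $\mathcal N(0,R)$, and $x^\top Q_*x=\xi^\top H_e(R)\xi$.

Let $\lambda_{l,1},\dots,\lambda_{l,N_l}\in[0,\kappa]$ be the eigenvalues of $I_{n_l}\otimes\Lambda_l$. Diagonalizing this matrix gives, jointly in $e$,

$$
\Theta_e\overset{d}{=}\sum_l\frac1{\sqrt{mN_l}}\sum_{t=1}^{N_l}\lambda_{l,t}\,\xi_{l,t}^\top H_e(R_l)\xi_{l,t}, \tag{17}
$$

with independent $\xi_{l,t}\sim\mathcal N(0,R_l)$. This is the same leading term as in Liu et al. (2024). Each quadratic form is centered and has sub-exponential norm at most $C$. The identities $\operatorname{Cov}(\xi^\top H\xi,\xi^\top H'\xi)=2\operatorname{tr}(HRH'R)$ and $\sum_t\lambda_{l,t}^2=N_l\tau_l$ give (4).

For $v\in\mathbb R^E$, the matrix $H=\sum_ev_eH_e(R)$ has the entry $v_e/2$ in both positions of the pair $e$. Since $\lambda_{\min}(R)\ge\kappa^{-2}$,

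$$
2\operatorname{tr}(HRHR)\ge2\kappa^{-4}\|H\|_F^2\ge\kappa^{-4}\|v\|^2 .
$$

Together with $\tau_l\in[1,\kappa]$, this yields

$$
\lambda_{\min}(\Gamma)\ge\kappa^{-4},\qquad\Gamma_{ee}=\frac1m\sum_l\tau_l\{1-(\rho_e^{(l)})^2\}^2\le\kappa . \tag{18}
$$

These are the nondegeneracy bounds used in Sections A.3 and A.4.
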